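\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\adom}{\mathit{adom}}
\newcommand{\const}{\mathit{const}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\sQ}{\mathscr{Q}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ACQ}{\mathrm{ACQ}}
\newcommand{\CQ}{\mathrm{CQ}}
\newcommand{\UCQ}{\mathrm{UCQ}}
\newcommand{\FO}{\mathrm{FO}}
\newcommand{\DL}{\mathrm{Datalog}^\neg(\le)}

\title{A Short Proof of the Nonexistence Theorem for Universal Languages\\ in Tractable Ontology Mediated Query Answering}
\author{Claude}
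\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Zhang, You, Feng and Jiang proved that, among the ontology languages whose queries can be effectively rewritten into first-order logic, none is the most expressive, and that the same holds for effective compilation into AC$^0$ or PTIME. Their theorem assumes a query schema with a relation symbol of arity at least two, and a query class lying between acyclic conjunctive queries and unions of conjunctive queries. We give a short, self-contained proof under the same assumptions. The diagonal ontology consists of the queries true in one fixed disjoint union of oriented paths. Its closure properties are therefore immediate, and its rewritings do no more than check that the constants of the query occur in the database. The argument covers all cases of the theorem at once, and it applies against every language with decidable query answering.
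\end{abstract}

\section{Introduction}

In ontology mediated query answering (OMQA), a query is answered from a database together with background knowledge about the domain \citep{Poggi08}. Many languages for such knowledge have been designed to keep this task tractable in the size of the data, among them the DL-Lite family \citep{Calvanese07} and linear and guarded existential rules \citep{Cali12}. One would like to replace them all by a \emph{universal} language, that is, a tractable language that expresses whatever any tractable language does.

Without tractability, results of this kind are available. \citet{RT15} showed that existential rules express all recursively enumerable queries closed under homomorphisms, and \citet{ZZY16} characterized the recursively enumerable ontologies by disjunctive embedded dependencies. For tractable OMQA, however, \citet[Theorem~1 and Corollary~2]{ZZYFJ20} gave a negative answer. Suppose that the query schema has a relation symbol of arity at least two, and that the query class lies between acyclic conjunctive queries and unions of conjunctive queries. Then no language is universal among those effectively rewritable into first-order logic, and likewise for AC$^0$ and PTIME. This is the theorem that we reprove.

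The original proof diagonalizes with queries that ask for long directed paths. These queries form a chain under implication, so their answers cannot be chosen independently. The proof therefore makes each answer depend on a threshold for the size of the database. A search procedure produces the thresholds and selects theories to defeat, a second argument deals with the theories never selected, and further claims show that the result is an ontology.

Our contribution is to remove the thresholds, and with them the procedure and the accompanying claims. The queries true in any one instance always form an ontology. If the test queries come from an antichain, we can choose the instance so that the $n$-th test query is true exactly when the $n$-th theory does not derive it. All that needs proof is that the test queries are independent and that truth in the instance is decidable, and each takes one paragraph. The argument uses nothing about the given language except that its query answering is decidable.

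The ingredients have earlier sources. The plan of diagonalizing against a supposed universal language is that of \citet{ZZYFJ20}. The closest later result we know is by \citet[Theorem~21]{BCKRT21}, who show by diagonalization that no semi-decidable query language with decidable query answering expresses all decidable homomorphism-closed queries. Our Theorem~\ref{thm:main} has the same form, but their statement does not provide a tractable witness. Our paths, and the fact that they form an antichain, are taken from \citet[Example~3.3 with $s=3$]{ETT13}; we include a proof. Representing an ontology by a disjoint union of queries goes back at least to the universal models of \citet{ZZY16}.

\section{Preliminaries}

\noindent\textbf{Databases and Instances.} A \emph{schema} is a set of relation symbols with arities. An \emph{instance} is a set of facts over a countably infinite supply of constants, and a \emph{database} is a finite instance. The constants occurring in $D$ form its \emph{active domain} $\adom(D)$. For $C\subseteq\adom(D)\cap\adom(D')$, we write $D\twoheadrightarrow_C D'$ if some injective homomorphism from $D$ to $D'$ fixes $C$ pointwise.

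We also use countable instances whose elements are \emph{nulls}, that is, unnamed elements. To evaluate finitely many queries on such an instance, replace the nulls by distinct constants occurring in none of the queries. The outcome does not depend on this choice.

\medskip
\noindent\textbf{Queries.} All queries are boolean, and $\const(q)$ is the set of constants in $q$. The class UCQ contains the sentences built from relational atoms and equalities with $\wedge$, $\vee$ and $\exists$. The class CQ contains the existentially quantified nonempty conjunctions of relational atoms, and ACQ the CQs with an acyclic Gaifman graph. We write $q\vDash p$ if every instance satisfying $q$ satisfies $p$. For a query class $\cC$ and a schema $\mathscr{R}$, we write $\cC[\mathscr{R}]$ for the queries of $\cC$ over $\mathscr{R}$.

The three \emph{target classes} for rewriting are first-order logic FO, its extension $\FO(+,\times)$ by built-in arithmetic, and $\DL$, which is Datalog with negated extensional atoms and a built-in successor relation with endpoints. Their queries are evaluated over the active domain of a database, and this evaluation is decidable.

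Each target class has an always false query $\bot$. For each finite set $K$ of constants it also has a query $\alpha_K$, computable from $K$, that holds in $D$ iff $K\subseteq\adom(D)$. In first-order logic, take $\bigwedge_{c\in K}\exists x\,(x=c)$. In Datalog, take the rule $\bigwedge_{c\in K}\mathit{AD}(c)\rightarrow\mathit{Goal}$ with the usual rules collecting the active domain in $\mathit{AD}$. An empty conjunction is true.

\section{Ontologies and Languages in OMQA}

We recall the framework of \citet{ZZYFJ20}. Fix a data schema $\sD$, a query schema $\sQ$ and a query class $\cQ$. Call $(D,q)$ \emph{admissible} if $D$ is a $\sD$-database, $q\in\cQ[\sQ]$ and $\const(q)\subseteq\adom(D)$.

\begin{defn}\label{def:ontology}
An \emph{OMQA$[\cQ]$-ontology} over $(\sD,\sQ)$ is a set $O$ of admissible pairs such that the following hold whenever the pair in the conclusion is admissible:
\begin{enumerate}
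\item if $(D,q)\in O$ and $(D,p)\in O$, then $(D,q\wedge p)\in O$;
\item if $(D,q)\in O$ and $q\vDash p$, then $(D,p)\in O$;
\item if $(D,q)\in O$ and $D\twoheadrightarrow_{\const(q)}D'$, then $(D',q)\in O$.
\end{enumerate}
\end{defn}

\begin{rem}
The original definition leaves the admissibility of $(D,p)$ in Condition~2 implicit. Some such convention is needed, since $q$ implies $q\vee p'$ whatever constants $p'$ contains. One may instead drop the requirement $\const(q)\subseteq\adom(D)$ altogether. Our proof covers that reading too: use the true query $\alpha_\emptyset$ in place of $\alpha_{\const(q)}$.
\end{rem}

\begin{defn}\label{def:language}
An \emph{OMQA$[\cQ]$-language} over $(\sD,\sQ)$ is a pair $\cL=(T,M)$. Here $T$ is a decidable set of strings over a finite alphabet, called \emph{theories}, and $M$ assigns to each theory an OMQA$[\cQ]$-ontology over $(\sD,\sQ)$. For $\cL'=(T',M')$, we write $\cL'\le\cL$ if $M'(T')\subseteq M(T)$. A member $\cL$ of a family of languages is \emph{universal} for the family if $\cL'\le\cL$ for every member $\cL'$.
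\end{defn}

\begin{defn}
Let $\cC$ be a target class and $\cK\in\{\mathrm{AC}^0,\mathrm{PTIME}\}$. A language $(T,M)$
\begin{enumerate}
\item is \emph{$\cC$-rewritable} if from $t\in T$ and $q\in\cQ[\sQ]$ one can compute a query in $\cC[\sD]$ that holds in exactly those $D$ with $(D,q)\in M(t)$;
\item is \emph{$\cK$-compilable} if from $t$ and $q$ one can compute a machine that accepts exactly those $D$, within the resource bounds of $\cK$;
\item has \emph{decidable query answering} if a single algorithm, given $t$, $q$ and $D$, decides whether $(D,q)\in M(t)$.
\end{enumerate}
\end{defn}

Each of the first two properties implies the third: compute the rewriting or the machine, and run it on $D$. Also, an FO-rewritable language is AC$^0$- and PTIME-compilable, by the standard evaluation of first-order sentences \citep{Immerman99}.

\section{Nonexistence from a Single Instance}

We prove the nonexistence theorem in the following slightly stronger form.

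\begin{thm}\label{thm:main}
Let $\sD$ be any schema, let $\sQ$ be a schema with a relation symbol of arity at least $2$, and let $\ACQ\subseteq\cQ\subseteq\UCQ$. For every OMQA$[\cQ]$-language $\cL$ over $(\sD,\sQ)$ with decidable query answering, there is an OMQA$[\cQ]$-language $\cL'\not\le\cL$ over $(\sD,\sQ)$ that is $\cC$-rewritable for all three target classes $\cC$.
\end{thm}

Every member $\cL$ of one of the five families below has decidable query answering, and $\cL'$ belongs to all five. Hence we obtain Theorem~1 and Corollary~2 of \citet{ZZYFJ20}.

\begin{cor}\label{cor:main}
Let $\sD$, $\sQ$ and $\cQ$ be as in Theorem~\ref{thm:main}. For each $\cC\in\{\FO,\FO(+,\times),\DL\}$, the family of $\cC$-rewritable OMQA$[\cQ]$-languages over $(\sD,\sQ)$ has no universal language. Neither does the family of $\cK$-compilable ones, for $\cK\in\{\mathrm{AC}^0,\mathrm{PTIME}\}$.
\end{cor}

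The idea is to store a set $X$ of positive integers in an instance $I_X$. Acyclic queries can read $X$ back (Claim~1), and all UCQs can be evaluated on $I_X$ when $X$ is decidable (Claim~2). We then take $X$ to be the diagonal set of $\cL$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $S\in\sQ$ of arity at least $2$, and write $R(x,y)$ for $S(x,y,\dots,y)$. We regard a directed graph as an instance, with the vertices as nulls and a fact $R(u,v)$ for each edge $u\to v$. For $n\ge1$, consider the word
\[
w_n={+}{+}{+}\,({-}{+}{+})^n\,{+},
\]
and call the $n$ displayed copies of ${-}{+}{+}$ its \emph{blocks}. Let $Z_n$ be the oriented path on $v_0,\dots,v_{3n+4}$ whose $i$-th edge is $v_{i-1}\to v_i$ if the $i$-th letter of $w_n$ is $+$, and $v_{i-1}\leftarrow v_i$ otherwise. For example, $Z_2$ is
\[
v_0\to v_1\to v_2\to v_3\leftarrow v_4\to v_5\to v_6\leftarrow v_7\to v_8\to v_9\to v_{10}.
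\]
Let $q_n$ be the conjunction of the facts of $Z_n$, with the vertices existentially quantified. It has no constants and its Gaifman graph is a path, so $q_n\in\ACQ\subseteq\cQ$. For a set $X$ of positive integers, let $I_X$ be the disjoint union of the paths $Z_n$ with $n\in X$.

\medskip
\noindent\emph{Claim 1. $I_X\models q_n$ iff $n\in X$.}

\begin{proof}
The ``if'' part is clear. Conversely, suppose $I_X\models q_n$. As $Z_n$ is connected, there is a homomorphism $h\colon Z_n\to Z_m$ for some $m\in X$. In each path, give $v_0$ level $0$ and let each edge lead one level up. Then $h$ preserves differences of levels. Exactly two vertices of $Z_n$ start a directed walk of length three, namely $v_0$ and $v_{3n+1}$, and their levels are $0$ and $n+1$. Their images start such walks in $Z_m$, so each has level $0$ or $m+1$. Thus $n+1\in\{0,\pm(m+1)\}$, which gives $n=m\in X$.
\end{proof}

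\noindent\emph{Claim 2. If $X$ is decidable, then so is the set of UCQs true in $I_X$.}

\begin{proof}
If $X$ is finite, then $I_X$ is a fixed finite instance and the claim is clear. So let $X$ be infinite. Given a UCQ $q$, write it as $\exists x_1\cdots\exists x_s\,\psi$ with $\psi$ positive and quantifier-free. Search for some $m\in X$ with $m\ge s$, and compute the finite instance $J=I_{X\cap\{1,\dots,m\}}$. It suffices to show that $I_X\models q$ iff $J\models q$. The ``if'' part holds because $J\subseteq I_X$.

Conversely, take an assignment satisfying $\psi$ in $I_X$, and let $G$ be the subgraph induced by the at most $s$ vertices it uses. Each component of $G$ is a segment of some $Z_n$, $n\in X$, with fewer than $m$ edges. If $n\le m$, the segment lies in $J$. If $n>m$, at least $n-m$ blocks of $w_n$ contribute no edge to it. Deleting $n-m$ such blocks turns $w_n$ into $w_m$ and leaves the segment intact, so $Z_m$ contains a copy of it. Hence there is a homomorphism from $G$ to $J$. Applying it to the assignment keeps every true atom of $\psi$ true, equalities included. Therefore $J\models q$.
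\end{proof}

For any $X$, define
\[
O_X=\{(D,q)\text{ admissible}: I_X\models q\}.
\]
This is an OMQA$[\cQ]$-ontology, because truth in $I_X$ is closed under conjunction and implication and does not depend on $D$.

Now let $\cL=(T,M)$. List all strings over its alphabet effectively as $t_1,t_2,\dots$, fix any $\sD$-database $D_0$ (the empty one will do), and put
\[
X=\{n\ge 1: t_n\in T\text{ and }(D_0,q_n)\notin M(t_n)\}.
\]
Let $\cL'$ be a language with a single theory, whose ontology is $O_X$. For every $t_n\in T$, Claim~1 gives
\[
(D_0,q_n)\in O_X\iff n\in X\iff (D_0,q_n)\notin M(t_n).
\]
So $O_X\notin M(T)$, that is, $\cL'\not\le\cL$.

Finally, $X$ is decidable, since $T$ and query answering in $\cL$ are. By Claim~2, the function
\[
q\longmapsto
\begin{cases}
\alpha_{\const(q)}&\text{if }I_X\models q,\\
\bot&\text{otherwise}
\end{cases}
\]
is computable. Its value at $q\in\cQ[\sQ]$ holds in $D$ exactly when $(D,q)\in O_X$. Thus $\cL'$ is $\cC$-rewritable for each target class $\cC$.
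\end{proof}

\begin{rem}
The original proof is written out for FO and UCQ. It uses databases with arbitrarily many constants, and hence a symbol of positive arity in $\sD$. The proof above consults $\cL$ on one database only, so it also covers data schemas without such a symbol.
\end{rem}

\section{A Consequence for Locality}

\citet{ZZYFJ20} also study locality as a substitute for FO-rewritability. The ontologies $O_X$ bear on that notion as well; nothing in this section is needed above.

Fix a size measure $\|\cdot\|$ on queries. A \emph{bound function} is a computable $\ell\colon\mathbb{N}\to\mathbb{N}$ with $\ell(n)\ge n$. An ontology $O$ is \emph{$\ell$-local} if, for all $D$ and $q$, there is a set $A$ of at most $\ell(\|q\|)$ constants such that $(D,q)\in O$ iff $(D|_A,q)\in O$. Here $D|_A$ keeps the facts of $D$ whose constants all lie in $A$. For a class $\mathsf{F}$ of bound functions, a language is \emph{$\mathsf{F}$-local} if there is an $\ell\in\mathsf{F}$ for which all its ontologies are $\ell$-local.

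\begin{prop}\label{prop:local}
Let $\sD$ and $\sQ$ be as in Theorem~\ref{thm:main}, let $\cQ\in\{\ACQ,\CQ\}$, and let $\mathsf{F}$ be nonempty. If no effectiveness is required of $M$, as in Definition~\ref{def:language}, then the family of $\mathsf{F}$-local OMQA$[\cQ]$-languages over $(\sD,\sQ)$ has no universal language.
\end{prop}

\begin{proof}
A CQ true in $I_X$ has no constants. So membership of $(D,q)$ in $O_X$ does not depend on $D$, and $A=\emptyset$ shows that $O_X$ is $\ell$-local for every $\ell$. Each $O_X$ is thus defined by an $\mathsf{F}$-local language with one theory. By Claim~1 there are uncountably many distinct $O_X$, whereas a language has only countably many theories.
\end{proof}

A similar count of the subsets of an antichain appears in \citet[Section~3.1]{ETT13}. Theorem~4 of \citet{ZZYFJ20} asserts that a universal $\mathsf{F}$-local language exists, and its proof treats recursively enumerable ontologies. Proposition~\ref{prop:local} shows that some such restriction has to be read into its statement. We make no claim about the restricted statement.

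\section{Concluding Remarks}

We have reproved the nonexistence of universal languages for effectively rewritable or compilable OMQA, for query classes between ACQ and UCQ over a schema with a symbol of arity at least two. The proof also locates the obstacle. Rewritability and compilability limit the work spent on the database, but allow any terminating computation on the query. One binary relation lets acyclic queries encode the positive integers independently, so every decidable set is stored in an ontology with trivial rewritings. A universal language would then give an effective list of decision procedures for all decidable sets, and no such list exists.

\end{document}
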